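\documentclass{article}

\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Open Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Morse index for the complexity of abstract convex minimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L$ be a compact family of $C^2$ functions on a convex body in $\R^n$ defined by regular constraints. We study the number of oracle calls needed to minimise globally, to within $\eps$, a supremum of vertical shifts of members of $L$. We attach to $L$ an integer $\kappa\in\{0,\dots,n\}$, a kind of Morse index, and prove that $O(\eps^{-\kappa/2})$ function values suffice, or $O(\log(1/\eps))$ if $\kappa=0$. For $\kappa\geq1$ this order is optimal in two general situations, even for randomised algorithms that receive abstract subgradients. The first is an open and dense subset of the families that have at least $n$ parameters and separate points uniformly. The second covers every $L$, once a large ball of linear functions and the term $\frac s2\|x\|^2$ are added, for all but at most $n$ values of $s$. Exceptions do occur: for an explicit family of quadratics in $\R^3$, the complexity with abstract subgradients lies between $\eps^{-5/4+o(1)}$ and $\eps^{-10/7-o(1)}$.
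\end{abstract}

\textbf{Keywords:} abstract convex functions, abstract subdifferential, global optimisation, oracle complexity

\textbf{MSC2020:} 52A01, 90C26, 90C60, 49J52

\section{Introduction}

Abstract convexity replaces the affine minorants of a convex function by the vertical shifts of functions from a prescribed family $L$~\cite{PR,Rubinov,Singer}. It underlies global optimisation techniques such as the cutting angle method~\cite{ARG}. With numerical methods in view, D\'iaz Mill\'an, Sukhorukova and Ugon~\cite{DSU} developed a subdifferential calculus that does not require $L$ to be closed under addition. They showed that the separation of sets and the maximum rule can both fail, and they drew attention to the difficulty of choosing $L$ well. This leads to a quantitative question. Given $L$, how many function values and abstract subgradients does it take to minimise an abstract convex function to within $\eps$?

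Two extreme cases are classical. In a fixed dimension $n$, the answer is of order $\log(1/\eps)$ for Lipschitz convex functions, and of order $\eps^{-n/2}$ for functions with bounded second derivatives~\cite{NY}. Between these, Vavasis~\cite{Vavasis} minimises a quadratic with $k$ negative eigenvalues by solving $O(\eps^{-k/2})$ convex problems. There the nonconvex directions form a fixed and known subspace. The cost of branch and bound can be estimated from the size of the set of approximate minimisers~\cite{BCG,DK,Munos}, but these works treat that size as a parameter of the instance, or compute it near a nondegenerate minimiser. Basu and Oertel~\cite{BO} analyse cutting plane methods for convex objectives over nonconvex sets. Recent tight bounds in nonsmooth nonconvex optimisation, such as~\cite{Kornowski}, concern stationary points. None of these results gives the rate of global minimisation for a prescribed family $L$, whose members may bend in different directions and whose suprema are nonsmooth.

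We determine this rate for typical smooth families. Throughout, the domain is a convex body given by regular convex constraints, and $L$ is compact in $C^2$. The index $\kappa(L)$ is, roughly, the largest $k$ for which a stationary convex combination of \emph{at most $n+1-k$} members of $L$ has a nonpositive Hessian on a $k$-dimensional subspace orthogonal to their gradients. We prove the following.
\begin{itemize}
\item For every such $L$, a deterministic algorithm needs only $O(\eps^{-\kappa(L)/2})$ function values, or $O(\log(1/\eps))$ if $\kappa(L)=0$ (Theorem~\ref{thm:upper}).
\item Among the families with at least $n$ parameters that separate points uniformly, there is an explicit open and dense set on which, for $\kappa(L)\geq1$, this bound is optimal up to a constant factor. The lower bound allows both randomisation and abstract subgradients (Theorem~\ref{thm:generic}).
\item Take any $L$, and add to it a large ball of linear functions and the proximal term $\frac s2\|x\|^2$. The index then counts the terms of an explicit sequence $s_1\geq\dots\geq s_n$ that are at least $s$. The bound is optimal for every $s<s_1$ outside this sequence (Theorem~\ref{thm:thresholds}).
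\item Some exceptions are unavoidable, since there is a family of quadratics for which the exponent is not a multiple of $1/2$ (Theorem~\ref{thm:exception}).
\end{itemize}
The domain and the family are fixed, constants depend on both, and only oracle calls are counted. When the index is zero we prove only the upper bound.

The main step is geometric. The $\delta^2$-minimisers of an abstract convex function can be covered by $O(\delta^{-\kappa(L)})$ balls of radius $\delta$, with a constant that does not depend on the function (Theorem~\ref{thm:covering}). The proof uses neither additivity of $L$ nor separation of sets. In fact, passing from a family to its convex hull can double the exponent (Example~\ref{ex:rankone}).

Section~\ref{sec:prelim} fixes the notation and defines the index. Section~\ref{sec:minimisers} proves the covering theorem, and Section~\ref{sec:algorithm} turns it into an algorithm. Section~\ref{sec:exact} gives the matching lower bounds, and Section~\ref{sec:exception} treats the exceptional family. We close with open problems in Section~\ref{sec:conclusions}.

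\section{Preliminaries}\label{sec:prelim}

Our notation for abstract convexity follows~\cite{DSU,Rubinov}.

\subsection{Definitions}

The norm $\|\cdot\|$ is Euclidean. We write $C^2(X)$ for the space of restrictions to $X$ of $C^2$ functions on $\R^n$, normed by $\max_X(|l|+\|\nabla l\|+\|\nabla^2l\|)$. The following assumption holds throughout.

\begin{assumption}\label{ass:main}
The set $X=\{x\in\R^n: g_j(x)\leq0\ \text{for all }j\}$ is nonempty and compact. The $g_j$ are finitely many convex $C^2$ functions, and for each $x\in X$ the gradients $\nabla g_j(x)$ with $j\in J(x)\coloneqq\{j:g_j(x)=0\}$ are linearly independent. The family $L$ is a nonempty compact subset of $C^2(X)$.
\end{assumption}

Balls, boxes and simplices are admissible domains. The assumption provides a point $\bar x$ at which every $g_j$ is negative, and the normal cone to $X$ at $x$ is generated by the $\nabla g_j(x)$, $j\in J(x)$. Unless stated otherwise, $u\lesssim v$ means $u\leq Cv$ with $C$ depending only on $X$ and $L$, and $u\asymp v$ means $u\lesssim v\lesssim u$. Estimates in $\eps$ are meant for all sufficiently small $\eps>0$.

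\begin{definition}[Abstract convexity and subdifferential~\cite{Rubinov}]
Let $H_L=\{l-c:l\in L,\ c\in\R\}$. A function $f:X\to\R$ is \emph{$H_L$-convex} if it is the supremum of a subset of $H_L$. Its \emph{$L$-subdifferential} at $x$ is
\[\partial_Lf(x)=\{l\in L: f(z)\geq f(x)+l(z)-l(x)\ \text{for all }z\in X\}.\]
\end{definition}

Such an $f$ is Lipschitz, with a constant depending only on $L$. Its conjugate $f_L^*(l)=\max_X(l-f)$ is continuous on $L$, and
\begin{equation}\label{eq:max}
f(x)=\max_{l\in L}\big(l(x)-f_L^*(l)\big).
\end{equation}
The set of maximisers is $\partial_Lf(x)$, which is therefore nonempty and compact. For a continuous function $f$ on $X$ and $\delta>0$, we put
\[S(f,\delta)=\{x\in X:f(x)\leq\min_Xf+\delta^2\}.\]

\begin{definition}[Oracle complexity, after~\cite{NY}]
An \emph{oracle} for $f$ assigns to each $x\in X$ the value $f(x)$ and one element of $\partial_Lf(x)$. An algorithm knows $X$, $L$ and $\eps$, makes adaptive queries, and \emph{succeeds} if its output $x\in X$ satisfies $f(x)\leq\min_Xf+\eps$.

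We denote by $Q_L(\eps)$ the least $T$ such that a randomised algorithm making at most $T$ queries succeeds with probability at least $1/2$, for every $H_L$-convex $f$ and every oracle for $f$. We denote by $Q^0_L(\eps)$ the corresponding number for deterministic algorithms that use function values only.
\end{definition}

Clearly $Q_L\leq Q^0_L$. Our lower bounds need one weak separation property, which says that singletons are $(X,L)$-convex sets in the sense of~\cite{DSU}.

\begin{definition}[Separation of points]
The family $L$ \emph{separates points} if $\max_{l\in L}(l(z)-l(x))>0$ for all distinct $x,z\in X$. It does so \emph{uniformly} if this maximum is at least $\gamma\|z-x\|$ for a fixed $\gamma>0$.
\end{definition}

\subsection{The index of a family}

A \emph{weighted system} at $x\in X$ consists of finitely many functions $l_i\in L$ ($i\in I$), a set $J\subset J(x)$, and positive weights $\lambda_i$ ($i\in I$) and $\mu_j$ ($j\in J$) with $\sum\lambda_i=1$. Its \emph{size} is $|I|+|J|$ and its \emph{Lagrangian} is
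\[\Lambda=\sum_{i\in I}\lambda_il_i+\sum_{j\in J}\mu_jg_j.\]

\begin{definition}[Index]\label{def:index}
A \emph{$k$-configuration} is a weighted system at a point $x$, together with a $k$-dimensional subspace $W\subset\R^n$, such that
\begin{enumerate}[label=(\roman*)]
\item the size of the system is at most $n+1-k$;
\item $\nabla\Lambda(x)=0$, and $W$ is orthogonal to all $\nabla l_i(x)$, $i\in I$, and $\nabla g_j(x)$, $j\in J$;
\item $\nabla^2\Lambda(x)$ is negative semidefinite on $W$.
\end{enumerate}
It is \emph{strict} if $\nabla^2\Lambda(x)$ is negative definite on $W$. The \emph{index} $\kappa(L)$ is the largest $k$ for which a $k$-configuration exists.
\end{definition}

Minimising one member of $L$ over $X$ gives a $0$-configuration, so $0\leq\kappa(L)\leq n$. The definition is modelled on the quadratic index of a Karush--Kuhn--Tucker point in the Morse theory of~\cite{JJT}.

For $j\in J(x)$, convexity gives $\ip{\nabla g_j(x)}{\bar x-x}\leq g_j(\bar x)<0$. Hence every weighted system satisfies
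\begin{equation}\label{eq:multipliers}
\sum_{j\in J}\mu_j\lesssim1+\|\nabla\Lambda(x)\|.
\end{equation}

\begin{lemma}\label{lem:form}
Let $k=\kappa(L)<n$. There is $\beta\in(0,1)$ with the following property. If a weighted system at $x$ has size at most $n-k$ and $\|\nabla\Lambda(x)\|\leq\beta$, then the quadratic form
\[q(v)=\ip{\nabla^2\Lambda(x)v}{v}+\frac1\beta\Big(\sum_{i\in I}\ip{\lambda_i\nabla l_i(x)}{v}^2+\sum_{j\in J}\ip{\mu_j\nabla g_j(x)}{v}^2\Big)\]
has at least $n-k$ eigenvalues greater than $\beta$.
\end{lemma}

\begin{proof}
Otherwise, along a sequence $\beta\to0$, there are such systems and subspaces $W$ of dimension $k+1$ on which $q(v)\leq\beta\|v\|^2$. By~\eqref{eq:multipliers} and compactness, we may assume that $I$ and $J$ are fixed and that the points, functions, weights and subspaces converge. The Hessians are bounded, so the sum in parentheses vanishes on the limit subspace. The limit Lagrangian is stationary, and its Hessian is negative semidefinite on that subspace. Deleting the terms whose weights tend to zero leaves a $(k+1)$-configuration, which is impossible.
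\end{proof}

\section{The set of approximate minimisers}\label{sec:minimisers}

We first look at $S(f,\delta)$ from one of its nearly stationary points. At short distances, the gradients of the supporting functions confine the set to a cone around a $k$-dimensional subspace. At long distances, their Hessians confine it to another such cone. The distance at which the change occurs depends on the point.

\begin{lemma}\label{lem:cones}
Let $k=\kappa(L)<n$. There is $c\in(0,1/2)$, depending only on $X$ and $L$, with the following property. Let $f$ be $H_L$-convex, $\delta\in(0,1]$ and $a\in S(f,\delta)$. Then there are $x\in S(f,\delta)$ with $\|x-a\|\leq\delta$, a number $\rho\geq0$, and orthogonal projections $\pi_1,\pi_2$ of rank $k$, such that
\begin{equation}\label{eq:cones}
\|\pi_1v\|\geq c\|v\|\ \text{ if }\|v\|\leq c\rho,\qquad
\|\pi_2v\|\geq c\|v\|\ \text{ if }\|v\|\geq\rho/c,
\end{equation}
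whenever $x+v\in S(f,\delta)$ and $\delta/c\leq\|v\|\leq c$.
\end{lemma}

\begin{proof}
The implied constants in this proof do not depend on $c$, which is taken sufficiently small.

Let $x$ minimise $f+\|\cdot-a\|^2$ over $X$. Since $f(x)+\|x-a\|^2\leq f(a)$, we have $x\in S(f,\delta)$ and $\|x-a\|\leq\delta$. Put $e=2(a-x)$. By~\eqref{eq:max} and Danskin's theorem, the optimality condition says that $e$ lies in the sum of $\co\{\nabla l(x):l\in\partial_Lf(x)\}$ and the normal cone to $X$. Carath\'eodory's theorem gives a weighted system at $x$, of size at most $2n+1$, with
\[l_i\in\partial_Lf(x),\qquad\nabla\Lambda(x)=e,\qquad\|e\|\leq2\delta.\]
Define $w_i=\lambda_i(\nabla l_i(x)-e)$ and $w_j=\mu_j\nabla g_j(x)$, and let $\alpha$ range over the disjoint union of $I$ and $J$. Then $\sum_\alpha w_\alpha=0$.

Let $v$ be as in the statement. We have
\begin{equation}\label{eq:increments}
l_i(x+v)-l_i(x)\leq\delta^2,\qquad g_j(x+v)-g_j(x)\leq0.
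\end{equation}
As $\|v\|\geq\delta$, Taylor's formula bounds each $\ip{w_\alpha}{v}$ from above by a constant times $\|v\|^2$. These numbers sum to zero, so
\begin{equation}\label{eq:twosided}
|\ip{w_\alpha}{v}|\lesssim\|v\|^2\quad\text{for all }\alpha.
\end{equation}

Take an orthonormal eigenbasis of $\sum_\alpha w_\alpha w_\alpha^{\mathsf T}$, ordered by increasing eigenvalue. Let $\rho^2$ be the $(k+1)$-th eigenvalue. Let $\pi_1$ project onto the span of the first $k$ vectors, and let $W$ be the span of the first $k+1$. By~\eqref{eq:twosided}, $\rho\|v-\pi_1v\|\lesssim\|v\|^2$. If $\|v\|\leq c\rho$, then $\|v-\pi_1v\|\lesssim c\|v\|$, and the first half of~\eqref{eq:cones} follows.

For the second half we may assume that $\max(\rho,\delta)\leq c^2$, since otherwise there is no $v$ to consider. We reduce the size of the system while increasing the weights by at most a bounded factor. Let $w'_\alpha$ be the component of $w_\alpha$ in $W^\perp$. By the choice of $W$, we have $\|w_\alpha-w'_\alpha\|\leq\rho$. The polyhedral cone
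\[\Big\{\theta\geq0:\sum_\alpha\theta_\alpha w'_\alpha=0\Big\}\]
contains $(1,\dots,1)$. Since $\dim W^\perp=n-k-1$, a vector on one of its extreme rays has at most $n-k$ nonzero entries. Write $(1,\dots,1)$ as a sum of at most $2n+1$ such vectors. One of them, say $\theta$, satisfies
\[0\leq\theta_\alpha\leq1,\qquad t\coloneqq\sum_{i\in I}\theta_i\lambda_i\geq\frac1{2n+1}.\]
The nonzero numbers among $\theta_i\lambda_i/t$ and $\theta_j\mu_j/t$ are the weights of a system of size at most $n-k$. Its Lagrangian $\Lambda'$ satisfies
\[\|\nabla\Lambda'(x)\|=\Big\|e+\frac1t\sum_\alpha\theta_\alpha(w_\alpha-w'_\alpha)\Big\|\lesssim\delta+\rho.\]
Thus Lemma~\ref{lem:form} applies to this system. Let $q$ be the resulting form, and let $\pi_2$ project onto the span of its first $k$ eigenvectors, again in increasing order.

Suppose that $\|v\|\geq\rho/c$. By~\eqref{eq:increments}, $\Lambda'(x+v)-\Lambda'(x)\leq\delta^2\leq c^2\|v\|^2$. Also $|\ip{\nabla\Lambda'(x)}{v}|\lesssim c\|v\|^2$. By the compactness of $L$ and~\eqref{eq:multipliers}, $\nabla^2\Lambda'$ has a modulus of continuity $\omega$ depending only on $X$ and $L$. Taylor's formula gives
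\[\ip{\nabla^2\Lambda'(x)v}{v}\lesssim(c+\omega(c))\|v\|^2.\]
By~\eqref{eq:twosided} and $|\ip ev|\leq2\|v\|^2$, the remaining part of $q(v)$ is $\lesssim\|v\|^4\leq c^2\|v\|^2$. Hence $q(v)\leq\frac\beta2\|v\|^2$ when $c$ is small. The eigenvalues of $q$ are bounded below by a constant $-C$, so
\[\beta\big(\|v\|^2-\|\pi_2v\|^2\big)-C\|\pi_2v\|^2\leq\tfrac\beta2\|v\|^2.\]
This proves the second half of~\eqref{eq:cones}.
\end{proof}

A set whose secants lie in a single cone is part of a Lipschitz graph~\cite[Chapter~15]{Mattila}. The next lemma allows each point to change cones at its own scale, with no logarithmic loss. The regularisation of the scales is borrowed from the stopping time arguments of David and Semmes~\cite{DS}.

\begin{lemma}\label{lem:count}
Let $c\in(0,1)$, $\delta\in(0,1]$, and let $\pi_1,\pi_2$ be orthogonal projections of rank $k$. Let $E\subset\R^n$ be a $\delta$-separated set of diameter at most $1$. Suppose that for each $x\in E$ there is $\rho=\rho_x\geq0$ such that~\eqref{eq:cones} holds for all $v\in E-x$. Then $|E|\leq C\delta^{-k}$, where $C$ depends only on $n$ and $c$.
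\end{lemma}

\begin{proof}
Here implied constants depend on $n$ and $c$. The hypothesis remains true if each $\rho_x$ is replaced by the nearest point of $[c\delta,2]$, and we make this replacement. For $z\in E$, put
\[d(z)=\min_{x\in E}\big(\rho_x+\|z-x\|\big).\]
This function is $1$-Lipschitz, and $c\delta\leq d(z)\leq\rho_z$. For $z,z'\in E$,
\begin{equation}\label{eq:regularised}
\|z'-z\|\geq\tfrac4c\,d(z)\quad\Longrightarrow\quad\|\pi_2(z'-z)\|\geq\tfrac c2\|z'-z\|.
\end{equation}
Indeed, let $x$ attain the minimum defining $d(z)$. Then $\|z'-x\|\geq(4/c-1)d(z)\geq\rho_x/c$, so $\|\pi_2(z'-z)\|\geq c\|z'-x\|-d(z)\geq c\|z'-z\|-2d(z)$.

By the finite Vitali covering lemma, there is $F\subset E$ such that the balls $B(z,cd(z)/12)$, $z\in F$, are disjoint, while the balls $B(z,cd(z)/4)$ cover $E$. Two points $x,x'\in E$ in one of the larger balls satisfy $\|x'-x\|\leq cd(z)/2\leq cd(x)\leq c\rho_x$. If they are distinct, their images under $\pi_1$ are at least $c\delta$ apart. Consequently
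\[|E|\lesssim\delta^{-k}\sum_{z\in F}d(z)^k.\]

For $z\in F$, let $D_z$ be the ball in the range of $\pi_2$ with centre $\pi_2z$ and radius $c^2d(z)/100$. Suppose that $D_z$ meets $D_{z'}$, where $z'\neq z$ and $d(z')\leq d(z)$. Since $\|z-z'\|\geq cd(z)/12$, we have
\[\|\pi_2(z-z')\|\leq c^2d(z)/50<\tfrac c2\|z-z'\|.\]
Applying~\eqref{eq:regularised} at $z'$ gives $cd(z)/12\leq\|z-z'\|<4d(z')/c$. Thus $d(z')\asymp d(z)$ and $\|z-z'\|\lesssim d(z)$. The Vitali balls are disjoint, so for each $z$ there are boundedly many such $z'$.

Among the balls $D_z$ containing a given point, apply this to one with largest $d(z)$. We find that the $D_z$ have bounded overlap. They lie in a ball of radius $2$, so comparing $k$-dimensional volumes gives $\sum_{z\in F}d(z)^k\lesssim1$. When $k=0$, the bounded overlap says directly that $|F|\lesssim1$.
\end{proof}

\begin{theorem}[Covering theorem]\label{thm:covering}
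Under Assumption~\ref{ass:main}, there is a constant $C$ such that, for every $H_L$-convex function $f$ and every $\delta\in(0,1]$, the set $S(f,\delta)$ can be covered by at most $C\delta^{-\kappa(L)}$ balls of radius $\delta$.
\end{theorem}

\begin{proof}
The case $\kappa(L)=n$ is trivial. Otherwise, apply Lemma~\ref{lem:cones} to each $a\in S(f,\delta)$, and let $E$ be a maximal $(\delta/c)$-separated subset of the resulting points $x$. The balls of radius $\delta+\delta/c$ centred on $E$ cover $S(f,\delta)$, and each is covered by boundedly many balls of radius $\delta$.

Both $X$ and the set of orthogonal projections are compact. We can therefore split $E$ into boundedly many parts of diameter at most $c$, in each of which the projections $\pi_1,\pi_2$ are within $c/2$ of a fixed pair of the same rank. Each part satisfies the hypotheses of Lemma~\ref{lem:count} with that pair and with $c/2$ in place of $c$. Hence $|E|\lesssim\delta^{-\kappa(L)}$.
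\end{proof}

\section{A minimisation algorithm}\label{sec:algorithm}

We use branch and bound, analysed through the approximate minimisers as in~\cite{DK,Munos}. Each node carries a nonsmooth convex problem. Solving these problems independently would cost an extra factor $\log(1/\eps)$, so each node passes an ellipsoid to its children.

For an ellipsoid $\cE$, let $t\cE$ denote its dilate about its centre. If $F$ is continuous and convex on $X$, with a minimiser $x_F$, then
\begin{equation}\label{eq:dilation}
S(F,tr)\subset x_F+t^2\big(S(F,r)-x_F\big)\qquad(t\geq1).
\end{equation}

\begin{lemma}\label{lem:ellipsoid}
Let $F$ be continuous and convex on $X$, let $r>0$, and put $S=S(F,r)$. Suppose that we are given an ellipsoid $\cE\supset S$ with $\vol\cE\leq C_1\vol S$. With a number of evaluations of $F$ depending only on $n$ and $C_1$, one can find a point of $S$ and an ellipsoid $\cE'\supset S$ with $\vol\cE'\leq(14n)^n\vol S$.
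\end{lemma}

\begin{proof}
Choose affine coordinates in which $\cE$ is a unit ball. The convex set $S\subset\cE$ has volume bounded below, so it contains a ball $B(y_0,\tau)$ with $\tau=\tau(n,C_1)>0$. Evaluate $F$ on a maximal $(\tau/4)$-separated subset $G$ of $\cE\cap X$. Let $y$ minimise $F$ over $G$, and put
\[P=\co\{u\in G:F(u)\leq F(y)+r^2\}.\]

For the analysis, place the origin at $y_0$. If $z\in S$, then $B(z/2,\tau/2)\subset S$, so some point of $G\cap S$ is within $\tau/4$ of $z/2$. In particular $y\in S$, and
\[G\cap S\subset P\subset S(F,\sqrt2\,r).\]
On unit vectors, the support functions satisfy $\sigma_P\geq\sigma_S/2-\tau/4\geq\sigma_S/4$. Therefore $y_0\in P$ and $S\subset y_0+4(P-y_0)$. Let $\cE_P$ be the ellipsoid of least volume containing $P$. Then $S\subset7\cE_P$. By John's theorem and~\eqref{eq:dilation}, $\vol\cE_P\leq n^n\vol P\leq(2n)^n\vol S$. Return $y$ and $\cE'=7\cE_P$.
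\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass:main},
\[Q^0_L(\eps)\lesssim\begin{cases}\eps^{-\kappa(L)/2}&\text{if }\kappa(L)\geq1,\\ \log(1/\eps)&\text{if }\kappa(L)=0.\end{cases}\]
\end{theorem}

\begin{proof}
Choose $A\geq1$ such that $l+(A-1)\|\cdot\|^2$ is convex on $X$ for every $l\in L$. Let $f$ be $H_L$-convex. For $a\in X$, the function $F_a=f+A\|\cdot-a\|^2$ is strongly convex, and its minimiser $x_a$ satisfies $F_a(x)\geq F_a(x_a)+\|x-x_a\|^2$ on $X$.

Let $a'\in X$ and $D=A\|a-a'\|$. The difference $F_a-F_{a'}$ is affine, with gradient of norm $2D$. Adding the growth inequalities for $F_a$ and $F_{a'}$ gives $\|x_a-x_{a'}\|\leq D$. For $x\in S(F_a,r)$ we deduce that $F_{a'}(x)-F_{a'}(x_{a'})\leq r^2+2D(r+D)$. Hence
\begin{equation}\label{eq:neighbours}
S(F_a,r)\subset S\big(F_{a'},\,r+2A\|a-a'\|\big).
\end{equation}

\emph{The algorithm.} Let $r_j=2^{-j}$, and let $Z_j$ be a maximal $r_j$-separated subset of $X$. All points of $Z_0$ are \emph{active}. At level $j$, apply Lemma~\ref{lem:ellipsoid} to $(F_a,r_j)$ for each active $a\in Z_j$, with the input ellipsoid described below. This gives a point $y_a\in S(F_a,r_j)$. Let $v_j$ be the least of the values $F_a(y_a)$, and \emph{keep} $a$ if $F_a(y_a)\leq v_j+(A+1)r_j^2$. The active points of $Z_{j+1}$ are those within $2r_j$ of a kept point. Stop at the first level with $(A+1)r_j^2\leq\eps$, and output a point $y_a$ attaining $v_j$.

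\emph{The cost of an active point.} At level $0$, take a fixed ball containing $X$ as the input. The oscillation of $F_a$ on $X$ is uniformly bounded, so~\eqref{eq:dilation} bounds $\vol S(F_a,1)$ from below. Now let $a\in Z_{j+1}$ be within $2r_j$ of a kept point $a'$, and let $\cE'$ be the ellipsoid returned for $a'$. Put $t=1+4A$. By~\eqref{eq:neighbours} and~\eqref{eq:dilation},
\begin{gather*}
S(F_a,r_{j+1})\subset S(F_{a'},tr_j)\subset(2t^2-1)\cE',\\
\vol S(F_{a'},r_j)\leq\vol S(F_a,2tr_{j+1})\leq(2t)^{2n}\vol S(F_a,r_{j+1}).
\end{gather*}
Thus $(2t^2-1)\cE'$ is an admissible input, with $C_1$ independent of $j$ and $f$. Each active point costs a bounded number of evaluations.

\emph{Correctness.} Let $x^*$ minimise $f$. If $a\in Z_j$ is active and $\|a-x^*\|\leq r_j$, then
\[f(x^*)\leq v_j\leq F_a(y_a)\leq f(x^*)+(A+1)r_j^2.\]
So $a$ is kept, and every point of $Z_{j+1}$ within $r_{j+1}$ of $x^*$ is active. By induction such an $a$ exists at every level. The output therefore has value at most $v_j\leq f(x^*)+\eps$.

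\emph{The number of active points.} Every point $a$ kept at level $j$ satisfies
\[f(y_a)+A\|y_a-a\|^2\leq f(x^*)+2(A+1)r_j^2.\]
It thus lies within $2r_j$ of $S(f,\sqrt{2A+2}\,r_j)$. Since $Z_j$ is $r_j$-separated, Theorem~\ref{thm:covering} shows that $\lesssim r_j^{-\kappa(L)}$ points are kept. This bound is trivial at the levels where $\sqrt{2A+2}\,r_j>1$. Each kept point activates boundedly many points. Summing over the levels proves the theorem.
\end{proof}

\begin{remark}
The algorithm does not need to know $\kappa(L)$. It uses only $X$ and bounds on the first two derivatives of the members of $L$.
\end{remark}

\section{Exact exponents}\label{sec:exact}

Our lower bounds use the classical device of hiding a small dip at one of many places~\cite{NY}. An abstract subgradient is a global minorant, so a distant query could reveal the dip. The next lemma arranges that each query reveals at most one of the possible places.

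\begin{lemma}\label{lem:hiding}
Let $E\subset X$ be finite. Suppose that for every $z\in X$ there is $l^z\in L$ such that $l^z(a)>l^z(z)-2\eps$ for at most one $a\in E$. Then $Q_L(\eps)\geq|E|/2-1$.
\end{lemma}

\begin{proof}
We may assume that $|E|\geq2$. Let $U$ be the closure of $\{l^z-l^z(z):z\in X\}$, a compact subset of $H_L$. Each $h\in U$ exceeds $-2\eps$ at no more than one point of $E$. The function $f=\max_{h\in U}h$ is nonnegative. For each $z$, choose $h_z\in U$ with $h_z(z)=f(z)$. Writing $h_z$ as a vertical shift of a member of $L$ defines an oracle for $f$.

For $a\in E$, let $U_a=\{h\in U:h(a)\leq-2\eps\}$ and $f_a=\max_{h\in U_a}h$. The set $U_a$ is nonempty, since it contains $l^{a'}-l^{a'}(a')$ for $a'\in E\setminus\{a\}$. Say that $z$ \emph{reveals} $a$ if $h_z\notin U_a$. Each $z$ reveals at most one point. If $z$ does not reveal $a$, the answer for $f$ at $z$ is also valid for $f_a$. Choose an oracle for $f_a$ that gives this answer at every such $z$.

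Fix the random choices of an algorithm making at most $T$ queries, and run it on $f$. Its queries and output reveal at most $T+1$ points. For every other $a$, its run on $f_a$ is identical. That run fails, because $f_a$ is nonnegative at the output and $f_a(a)\leq-2\eps$. Averaging over the random choices and over $a$, we find an $f_a$ on which the success probability is at most $(T+1)/|E|$.
\end{proof}

\begin{definition}[Movable function]
A function $l_0\in L$ is \emph{movable at $x$} if, for every $\eta>0$, there is a neighbourhood $\mathcal N$ of $(x,\nabla l_0(x))$ in $X\times\R^n$ with the following property: for each $(z,p)\in\mathcal N$, some $l\in L$ satisfies $\|l-l_0\|_{C^2}\leq\eta$ and $\nabla l(z)=p$.
\end{definition}

\begin{proposition}[Lower bound]\label{prop:lower}
Suppose that $L$ separates points and has a strict $k$-configuration at $x$, with $k\geq1$, whose functions $l_i$ are movable at $x$. Then $Q_L(\eps)\gtrsim\eps^{-k/2}$.
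\end{proposition}

\begin{proof}
Choose $\eta>0$ such that $\nabla^2\Lambda(x)+3\eta\,\mathrm{Id}$ is negative definite on $W$. Let $\mathcal N_i$ be open neighbourhoods given by the movability of the $l_i$ for this $\eta$. Fix $i_0\in I$.

\emph{Step 1: general position.} The active gradients are independent, so there are points $x_0\in X$ arbitrarily close to $x$ with $J(x_0)=J$. Project $W$ onto the orthogonal complement of the $\nabla g_j(x_0)$, $j\in J$. This gives a $k$-dimensional subspace $W_0$ close to $W$. Since $|I|-1+|J|\leq n-k=\dim W_0^\perp$, we can choose $p_i\in W_0^\perp$ close to $\nabla l_i(x)$, for $i\neq i_0$, such that these vectors and the $\nabla g_j(x_0)$ are linearly independent. Define $p_{i_0}\in W_0^\perp$ by
\begin{equation}\label{eq:relation}
\sum_{i\in I}\lambda_ip_i+\sum_{j\in J}\mu_j\nabla g_j(x_0)=0.
\end{equation}
Then $p_{i_0}$ is close to $\nabla l_{i_0}(x)$. We make these choices so that $(x_0,p_i)\in\mathcal N_i$ for all $i$, and so that $\nabla^2\Lambda(x_0)+3\eta\,\mathrm{Id}$ is negative definite on $W_0$.

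Up to scaling, \eqref{eq:relation} is the only linear relation among its vectors, and $\sum\lambda_i\neq0$. Therefore the vectors $p_i-p_{i_0}$ ($i\neq i_0$) and $\nabla g_j(x_0)$ ($j\in J$) are linearly independent.

\emph{Step 2: a flat valley.} Extend each $l_i$ to a $C^2$ function on $\R^n$. Add an affine function to it, to obtain $u_i$ with $u_i(x_0)=0$ and $\nabla u_i(x_0)=p_i$. Complete the functions $u_i-u_{i_0}$ ($i\neq i_0$) and $g_j$ ($j\in J$), by affine functions, to a map $\Phi:\R^n\to\R^{n-k}$ with $\Phi(x_0)=0$ and $\ker D\Phi(x_0)=W_0$. Near $x_0$, the set $\Sigma=\Phi^{-1}(0)$ is a $k$-dimensional submanifold contained in $X$. For $K>0$, put
\[\psi=K\|\Phi\|^2-\sum_{i\in I}\lambda_iu_i-\sum_{j\in J}\mu_jg_j,\qquad\varphi_i=u_i+\psi.\]
By~\eqref{eq:relation}, $\nabla\varphi_i(x_0)=p_i$. Moreover
\[\nabla^2\psi(x_0)-3\eta\,\mathrm{Id}=2K\,D\Phi(x_0)^{\mathsf T}D\Phi(x_0)-\big(\nabla^2\Lambda(x_0)+3\eta\,\mathrm{Id}\big).\]
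The matrix in parentheses is negative definite on $\ker D\Phi(x_0)$, so the right-hand side is positive definite for large $K$. Fix such a $K$. On $X$ we have
\[\sum_{i\in I}\lambda_i\varphi_i=K\|\Phi\|^2-\sum_{j\in J}\mu_jg_j\geq0.\]
On $\Sigma$ this sum vanishes and the $\varphi_i$ coincide, so they all vanish there.

\emph{Step 3: supporting functions.} Choose an open ball $B$ about $x_0$ such that $\Sigma\cap B\subset X$, $\nabla^2\psi\succeq3\eta\,\mathrm{Id}$ on $B$, and $(z,\nabla\varphi_i(z))\in\mathcal N_i$ for all $z\in B\cap X$ and $i\in I$. Given $z\in B\cap X$, take $i$ with $\varphi_i(z)\geq0$. Take $l^z\in L$ with $\|l^z-l_i\|_{C^2}\leq\eta$ and $\nabla l^z(z)=\nabla\varphi_i(z)$. The function $\varphi_i-l^z$ is stationary at $z$ and has Hessian at least $2\eta\,\mathrm{Id}$ on $B\cap X$. Hence, for $a\in\Sigma\cap B$,
\[l^z(a)-l^z(z)\leq\varphi_i(a)-\varphi_i(z)-\eta\|a-z\|^2\leq-\eta\|a-z\|^2.\]

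On the compact set $X\setminus B$, the continuous function $z\mapsto\max_{l\in L}(l(z)-l(x_0))$ is at least some $2\gamma>0$. For such $z$, let $l^z$ attain the maximum. There is a ball $B'\subset B$ about $x_0$ such that $l^z(a)-l^z(z)\leq-\gamma$ for all $a\in B'\cap X$ and $z\in X\setminus B$.

For small $\eps$, the manifold $\Sigma\cap B'$ contains a set $E$ of $\gtrsim\eps^{-k/2}$ points at mutual distances at least $2\sqrt{2\eps/\eta}$. Once $2\eps\leq\gamma$, this set satisfies the hypothesis of Lemma~\ref{lem:hiding}.
\end{proof}

\subsection{Generic families}

Let $Y\subset\R^m$ be a nonempty compact set which is the closure of its interior, and let $r\in\{2,3,\dots,\infty\}$. Give $C^r(\R^n\times\R^m)$ the topology of locally uniform convergence of the derivatives of order at most $r$. Each coupling function $b$ in this space defines a compact family $L_b=\{b(\cdot,y):y\in Y\}$.

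Let $\mathcal B$ be the set of $b$ for which $L_b$ separates points uniformly. It is open, by the mean value theorem. Let $\mathcal G$ be the set of $b\in\mathcal B$ for which $L_b$ has a strict $\kappa(L_b)$-configuration, at some point $x$, whose functions are $b(\cdot,y_i)$ with
\begin{equation}\label{eq:rank}
y_i\in\operatorname{int}Y,\qquad\operatorname{rank}D_y\nabla_xb(x,y_i)=n.
\end{equation}

\begin{theorem}[Generic complexity]\label{thm:generic}
Let $X$ be as in Assumption~\ref{ass:main}, and let $m\geq n$. Then $\mathcal G$ is open and dense in $\mathcal B$, and $k=\kappa(L_b)$ is locally constant on $\mathcal G$. For $b\in\mathcal G$ with $k\geq1$,
\[Q_{L_b}(\eps)\asymp Q^0_{L_b}(\eps)\asymp\eps^{-k/2}.\]
For $k=0$, both quantities are $O(\log(1/\eps))$.
\end{theorem}

\begin{proof}
By the implicit function theorem, \eqref{eq:rank} makes $b(\cdot,y_i)$ movable at $x$. The estimates thus follow from Theorem~\ref{thm:upper} and Proposition~\ref{prop:lower}.

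Suppose that $b_\nu\to b$ and that each $L_{b_\nu}$ has a $k$-configuration. The bound~\eqref{eq:multipliers} is uniform in $\nu$. Along a subsequence, the points, parameters, weights and subspaces therefore converge. Deleting the terms whose weights tend to zero gives a $k$-configuration of $L_b$. Hence
\begin{equation}\label{eq:usc}
\kappa(L_{b'})\leq\kappa(L_b)\quad\text{for all $b'$ near $b$.}
\end{equation}

\emph{Openness.} Let $b\in\mathcal G$. As $b'\to b$, the maps $y\mapsto\nabla_xb'(x,y)$ converge in $C^1$ near $y_i$. By~\eqref{eq:rank}, there are $y_i'\to y_i$ with $\nabla_xb'(x,y_i')=\nabla_xb(x,y_i)$. Keep $x$, $J$, $W$ and the weights. For $b'$ near $b$, the functions $b'(\cdot,y_i')$ form a strict $\kappa(L_b)$-configuration satisfying~\eqref{eq:rank}. By~\eqref{eq:usc}, $\kappa(L_{b'})=\kappa(L_b)$ and $b'\in\mathcal G$.

\emph{Density.} Let $b\in\mathcal B$, and take a $\kappa(L_b)$-configuration at $x$ with functions $b(\cdot,y_i)$. After merging repeated terms, the $y_i$ are distinct. Fix smooth functions $\chi_i$ on $\R^m$, with disjoint compact supports, such that $\chi_i=1$ near $y_i$. Take $y_i'\in\operatorname{int}Y$ close to $y_i$, and let $q_i$ be the second order Taylor polynomial at $x$ of $b(\cdot,y_i)-b(\cdot,y_i')$. For $\tau>0$ and $n\times m$ matrices $B_i$, put
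\[b'(z,y)=b(z,y)-\tau\|z-x\|^2+\sum_i\chi_i(y)\big(q_i(z)+\ip{z-x}{B_i(y-y_i')}\big).\]
At $x$, the function $b'(\cdot,y_i')$ has the same gradient as $b(\cdot,y_i)$, and its Hessian is smaller by $2\tau\,\mathrm{Id}$. These functions therefore form a strict $\kappa(L_b)$-configuration. Also
\[D_y\nabla_xb'(x,y_i')=D_y\nabla_xb(x,y_i')+B_i,\]
which has rank $n$ for suitable arbitrarily small $B_i$, because $m\geq n$. As $y_i'\to y_i$, $\tau\to0$ and $B_i\to0$, we have $b'\to b$ in $C^r$. By~\eqref{eq:usc} and the openness of $\mathcal B$, eventually $b'\in\mathcal G$.
\end{proof}

\begin{remark}
Every index occurs. Let $Y$ be a large ball about the origin of $\R^n$, and let $q$ be a nondegenerate quadratic form with $k$ negative eigenvalues. Then $b(x,y)=q(x)+\ip xy$ belongs to $\mathcal G$ and has index $k$.
\end{remark}

\subsection{Adding linear functions and a proximal term}

The sum of $L$ and the linear functions appears in~\cite[Section~4]{DSU}, in connection with the Br{\o}nsted--Rockafellar theorem. For such sums, one real parameter can replace genericity. Given $s\in\R$, fix $R>\max\{\|\nabla l(x)+sx\|:l\in L,\ x\in X\}$, and let
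\[L^s=\big\{l+\tfrac s2\|\cdot\|^2+\ip p\cdot:l\in L,\ \|p\|\leq R\big\}.\]
For $k=1,\dots,n$, define the \emph{thresholds}
\begin{equation}\label{eq:thresholds}
s_k=\max\ \min_{v\in W,\ \|v\|=1}\Big(-\sum_{i=1}^{n+1-k}\lambda_i\ip{\nabla^2l_i(x)v}{v}\Big).
\end{equation}
The maximum is over $x\in X$, subspaces $W$ of dimension $k$, functions $l_i\in L$, and weights $\lambda_i\geq0$ with sum $1$. Shrinking $W$ and adding a zero weight shows that $s_1\geq\dots\geq s_n$.

\begin{theorem}[Thresholds]\label{thm:thresholds}
Under Assumption~\ref{ass:main}, $\kappa(L^s)$ is the number of indices $k$ with $s_k\geq s$. If $s>s_1$, then $Q^0_{L^s}(\eps)=O(\log(1/\eps))$. If $s<s_1$ and $s\notin\{s_2,\dots,s_n\}$, then
\[Q_{L^s}(\eps)\asymp Q^0_{L^s}(\eps)\asymp\eps^{-\kappa(L^s)/2}.\]
The constants depend on $X$, $L$, $s$ and $R$.
\end{theorem}

\begin{proof}
The Hessians of the $g_j$ are positive semidefinite. So in a $k$-configuration of $L^s$, with $k\geq1$, the underlying functions $l_i\in L$ make $\sum\lambda_i\nabla^2l_i(x)+s\,\mathrm{Id}$ negative semidefinite on $W$. Hence $s_k\geq s$.

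Conversely, suppose that $s_k\geq s$, take a maximiser in~\eqref{eq:thresholds}, and delete its zero weights. With $p_i=-\nabla l_i(x)-sx$, the functions $l_i+\frac s2\|\cdot\|^2+\ip{p_i}\cdot$ are stationary at $x$. They form a $k$-configuration with $J=\emptyset$, which is strict if $s_k>s$. They are movable at $x$, because $\|p_i\|<R$. Finally, the choice $p=R(z-x)/\|z-x\|$ shows that $L^s$ separates any two points $x$ and $z$. Apply Theorem~\ref{thm:upper} and Proposition~\ref{prop:lower}.
\end{proof}

For $L=\{0\}$ all the thresholds are zero. We recover the rate $\eps^{-n/2}$ for weakly convex functions and the logarithmic bound for strongly convex ones. Ordinary convexity sits at the threshold itself, where Theorem~\ref{thm:upper} is not sharp.

The next example shows that the exponent cannot be read off from the Hessians of single members of the family, or from those of their unrestricted convex combinations.

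\begin{example}\label{ex:rankone}
Let $L=\{-\frac12\ip e\cdot^2:\|e\|=1\}$. The matrices $\sum\lambda_ie_ie_i^{\mathsf T}$ in~\eqref{eq:thresholds} are exactly the positive semidefinite matrices of trace $1$ and rank at most $n+1-k$. So $s_k=1/k$ for $k\leq\lceil n/2\rceil$, and $s_k=0$ otherwise. For the convex hull of $L$ the rank restriction disappears, and $s_k=1/k$ for all $k$.

Let $n$ be even and $0<s<1/n$. Each member of $L^s$ has a Hessian with just one negative eigenvalue. The complexity is of order $\eps^{-n/4}$ for $L^s$, and of order $\eps^{-n/2}$ for its convex hull.
\end{example}

\begin{example}[Complex uniform approximation]
Let $X\subset\mathbb C^d=\R^{2d}$ and let $T$ be a compact metric space. Let $\phi(z,t)$ be jointly continuous, and holomorphic in $z$ on a fixed neighbourhood of $X$. The family $L=\{|\phi(\cdot,t)-w|^2:t\in T,\ |w|\leq1\}$ is compact in $C^2(X)$ and consists of plurisubharmonic functions. Every real subspace of dimension $d+1$ contains a complex line, so $s_{d+1}\leq0$. Hence, for fixed $s>0$ and any unknown target $w:T\to\mathbb C$ with $|w|\leq1$, the function
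\[z\mapsto\sup_{t\in T}|\phi(z,t)-w(t)|^2+\tfrac s2\|z\|^2\]
can be minimised globally with $O(\eps^{-d/2})$ evaluations. This is the square root of the general bound for $2d$ real variables. In this case Theorem~\ref{thm:covering} is a uniform, nonsmooth counterpart of the dimension bound of Harvey and Wells~\cite{HW} for zero sets of nonnegative strictly plurisubharmonic functions.
\end{example}

\section{An exceptional family}\label{sec:exception}

We now show that Theorem~\ref{thm:generic} does not extend to all of $\mathcal B$, however the integer $k$ is defined. The reason comes from incidence geometry. Let $P(w)$ be the largest number of points of $[0,1]^2$ for which one can draw a line through each point, at distance at least $w$ from all the other points.

\begin{proposition}[{\cite[Theorem~1.1]{CPZ} and \cite{Pohoata}}]\label{prop:pointline}
As $w\to0$, $P(w)=w^{-3/2+o(1)}$.
\end{proposition}

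The upper bound is the theorem of Cohen, Pohoata and Zakharov. The lower bound is due to Pohoata and builds on~\cite{HPVZ}. We include a short argument for it, since we need it at every small scale.

Let $\mathcal O\subset\R$ be the ring of integers of a totally real field of degree $d$. Consider the points $(x,x^2+a)$, where $x,a\in\mathcal O$, the trace of $a$ is zero, and the conjugates of $x$ and $a$ are bounded in absolute value by $T$ and $T^2$ respectively. There are $\gtrsim T^{3d-2}$ such points, with constants depending on the field. Through $(x,x^2+a)$ draw the line of slope $2x$. Another point $(x',x'^2+a')$ has vertical offset $a'-a+(x'-x)^2$ from this line. This algebraic integer is nonzero, because its trace is positive when $x'\neq x$. Its conjugates are $O(T^2)$, so its absolute value is $\gtrsim T^{2-2d}$. After rescaling to the unit square, the slopes are bounded and the distances are $\gtrsim T^{-2d}$. Thus $P(w)\gtrsim w^{-3/2+1/d}$ for every $d$.

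\begin{theorem}\label{thm:exception}
Let $X=[0,1]^3$, and let $L$ consist of the functions $-\dist(\cdot,\ell)^2$, where $\ell$ is a horizontal or vertical line meeting $[-1,2]^3$. Then $L$ separates points uniformly, and
\[\eps^{-5/4+o(1)}\leq Q_L(\eps)\leq\eps^{-10/7-o(1)},\qquad Q^0_L(\eps)\asymp\eps^{-3/2}.\]
\end{theorem}

\begin{proof}
For $z\neq x$, put $u=(z-x)/\|z-x\|$. A horizontal line through $z+u$, orthogonal to $u$, gives $l\in L$ with $l(z)-l(x)\geq2\|z-x\|$.

\emph{Function values only.} Theorem~\ref{thm:upper} gives $Q^0_L(\eps)\lesssim\eps^{-3/2}$. Conversely, for $a\in X$ let $f_a$ be the supremum of the members of $L$ whose lines are at distance at least $\sqrt{2\eps}$ from $a$. Then $f_a(a)\leq-2\eps$. If $\|z-a\|\geq\sqrt{2\eps}$, a horizontal line through $z$ orthogonal to $z-a$ shows that $f_a(z)=0$. The zero function is also $H_L$-convex. The queries and output of a correct algorithm on the zero function must therefore come within $\sqrt{2\eps}$ of every $a$. This takes $\gtrsim\eps^{-3/2}$ points.

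\emph{The lower bound for $Q_L$.} Let $w=\sqrt{8\eps}$. Take a set $E_0$ of $P(w)$ points $p$, with lines $\ell_p$, as in the definition of $P(w)$. Put $E=E_0\times(w\mathbb Z\cap[0,1])$, and let $z=(z',z_3)\in X$. If $\dist(z',E_0)\geq w/2$, take the vertical line through $z$. Otherwise $\|z'-p\|<w/2$ for some $p\in E_0$, and we take the horizontal line through $z$ parallel to $\ell_p$. In both cases, at most one point of $E$ is at distance less than $w/2=\sqrt{2\eps}$ from the chosen line. Since $|E|\geq w^{-5/2+o(1)}$, Lemma~\ref{lem:hiding} gives the bound.

\emph{A packing estimate.} Let $\delta^2=\eps/2$. Let $N$ be the largest size of a $\delta$-separated set $\{x_j\}\subset X$ for which there are $l_j\in L$ with
\begin{equation}\label{eq:matching}
l_j(x_i)<l_j(x_j)-\delta^2\qquad(i\neq j).
\end{equation}
We claim that $N\leq\delta^{-20/7-o(1)}$. Let $\ell_j$ be the line through $x_j$ parallel to the line defining $l_j$. The gradient $p_j=\nabla l_j(x_j)$ is orthogonal to $\ell_j$, and~\eqref{eq:matching} reads
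\begin{equation}\label{eq:expanded}
\ip{p_j}{x_i-x_j}<\dist(x_i,\ell_j)^2-\delta^2.
\end{equation}
Put $D=\delta^{6/7}$ and $t=\delta^2/(2D)$.

First consider the indices with $\|p_j\|\leq D$. As $t^2+Dt<\delta^2$, \eqref{eq:expanded} gives $\dist(x_i,\ell_j)\geq t$ for all $i\neq j$. So $\lesssim t^{-2}$ of these lines are vertical. A horizontal slab of thickness $t/2$ contains at most $P(t/2)$ of the horizontal ones, as one sees by projecting to the plane. By Proposition~\ref{prop:pointline}, there are at most $t^{-5/2-o(1)}=\delta^{-20/7-o(1)}$ such indices in total.

Split the other indices into $\lesssim D^{-3}$ classes, so that in each class the points have diameter at most $D/4$ and the vectors $p_j/\|p_j\|$ are within $1/4$ of one unit vector $u$. For $i\neq j$ in a class, let $v=x_i-x_j$. By~\eqref{eq:expanded}, $\ip uv\leq\|v\|^2/D+\|v\|/4\leq\|v\|/2$. Exchanging $i$ and $j$ gives $|\ip uv|\leq\|v\|/2$. The projection of the class onto $u^\perp$ is therefore $(\delta/2)$-separated, and the class has $\lesssim(D/\delta)^2$ members. These indices number $\lesssim D^{-1}\delta^{-2}=\delta^{-20/7}$, which proves the claim.

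\emph{The upper bound for $Q_L$.} We use a cutting plane method in the spirit of~\cite{BO}. Start with a grid $\Gamma\subset X$ of $\lesssim\eps^{-3}$ points, fine enough to contain an $(\eps/2)$-minimiser of every $H_L$-convex function. When a query at $x$ returns $l$, delete from $\Gamma$ each $a$ with $l(a)\geq l(x)-\delta^2$. Every deleted point satisfies $f(a)\geq f(x)-\eps/2$. Once $\Gamma$ is empty, the best query point is an $\eps$-minimiser. It suffices to show that we can always delete $\gtrsim|\Gamma|/N$ points with one query, for then $Q_L(\eps)\lesssim N\log(1/\eps)$.

Suppose first that some ball of radius $\delta$ contains at least $|\Gamma|/(4N)$ points of $\Gamma$. Then there is $\Gamma'\subset\Gamma$ of diameter at most $\delta$ with $|\Gamma'|\gtrsim|\Gamma|/N$. By the centrepoint theorem, there is $x\in\co\Gamma'$ such that every closed half-space containing $x$ contains at least a quarter of $\Gamma'$. Query $x$. Each $a\in\Gamma'$ with $\ip{\nabla l(x)}{a-x}\geq0$ is deleted, since $l(a)-l(x)\geq-\|a-x\|^2\geq-\delta^2$.

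Now suppose that there is no such ball. We claim that at some $x\in\Gamma$ every answer deletes at least $|\Gamma|/(4N)$ points. If not, choose for each $x\in\Gamma$ an answer that deletes fewer. Join $x$ to the other points that this answer deletes, and to the other points within $\delta$ of $x$. Each $x$ contributes fewer than $|\Gamma|/(2N)-1$ edges, so the average degree is less than $|\Gamma|/N-1$. By Tur\'an's theorem, the graph has an independent set of more than $N$ vertices. This set is $\delta$-separated and satisfies~\eqref{eq:matching}, contrary to the definition of $N$.
\end{proof}

\begin{remark}
This family is $L_b$ for a smooth $b\in\mathcal B$ with four parameters. Take $Y=[-1,2]^3\times([0,\pi]\cup[4,5])$ and $b(x,(c,\theta))=\ip{x-c}{e(\theta)}^2-\|x-c\|^2$, where the smooth curve $e$ equals $(\cos\theta,\sin\theta,0)$ on $[0,\pi]$ and $(0,0,1)$ on $[4,5]$. Its thresholds are $s_1=s_2=2$ and $s_3=0$. Since $L\subset L^0$, we have $Q_{L^0}(\eps)\geq\eps^{-5/4+o(1)}$. So at a threshold, counting only the $s_k>s$ does not give the exponent either.
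\end{remark}

\section{Conclusions and future research directions}\label{sec:conclusions}

For a compact $C^2$ family, one integer computed from first and second derivatives bounds the cost of global minimisation. Under the hypotheses of Theorems~\ref{thm:generic} and~\ref{thm:thresholds}, a positive index gives the exact order, and abstract subgradients improve on function values by at most a constant factor. The index thus offers a way to compare candidate families of elementary functions. For degenerate families the situation is different: in Theorem~\ref{thm:exception}, abstract subgradients save a power of $\eps$.

Theorem~\ref{thm:generic} needs at least $n$ parameters. Uniform approximation on an interval gives natural families with fewer.

\begin{problem}
What is the order of $Q_{L_b}(\eps)$ for generic $b\in\mathcal B$ when $m<n$?
\end{problem}

The exceptional family is far from being closed under convex combinations, and we do not know whether convexity of the family rules out such behaviour.

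\begin{problem}
Suppose that $L$ is convex and $s$ is a threshold. Is $Q_{L^s}(\eps)=\eps^{-k/2+o(1)}$, where $k$ is the number of thresholds greater than $s$?
\end{problem}

\end{document}
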